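# The Price of Second-order Stability

Claude

*Autonomous unpublished manuscript*

**Abstract.** For convex Lipschitz losses on a Hilbert space we determine, up to constant factors, how small the second and higher order differences of an accurate learning algorithm can be. The answer is given in terms of regularization, accuracy, dimension and smoothness. Differentiability is not needed. Smoothness of the loss lowers the optimal constant up to the fourth derivative, and no further. As consequences we obtain Bernstein-type inequalities for learning with the hinge loss, and the exact order of the number of data points whose influences can be additive.

**Keywords:** stability, generalization, interaction, Bernstein inequality, lower bounds

## 1. Introduction and Main Results

Our starting point is the regularized minimizer

$$g(\mathbf x)=\arg\min_{w\in H}\frac1n\sum_{i=1}^n f(w,x_i)+\lambda\|w\|^2. \tag{1}$$

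Here $H$ is a real separable Hilbert space of dimension $2\le d\le\infty$ with unit ball $\mathbb B$, and the sample $\mathbf x$ consists of $n$ independent draws from a distribution $\mu$ on a space $\mathcal X$. A *loss* is a measurable function $f$ which is convex and 1-Lipschitz in $w$, with $f(0,x)$ independent of $x$. It is a *margin loss* if $\mathcal X=\mathbb B$ and $f(w,x)=\ell(\langle x,w\rangle)$. The hinge loss $\ell(t)=(1-t)_+$ gives the support vector machine.

An algorithm is a measurable map $A:\mathcal X^n\to H$. Its risk, empirical risk and generalization error are

$$L(\mathbf x)=E_{z\sim\mu}f(A(\mathbf x),z),\qquad \hat L(\mathbf x)=\frac1n\sum_i f(A(\mathbf x),x_i),\qquad \Delta=L-\hat L .$$

A randomized algorithm returns an integrable random vector, and then these quantities are averaged over its internal randomness. We call $A$ *$(\lambda,\varepsilon)$-accurate* if for every $\mu$

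$$E[L]\le\min_{w\in H}\left(E_{z\sim\mu}f(w,z)+\lambda\|w\|^2\right)+\varepsilon. \tag{2}$$

To define stability, take two samples $\mathbf x,\mathbf x'$, and let $\mathbf x^T$ be $\mathbf x$ with the entries indexed by $T$ taken from $\mathbf x'$. For disjoint blocks $I_1,\dots,I_k\subseteq\{1,\dots,n\}$ and a real or vector valued function $F$, the corresponding difference of order $k$ is

$$DF=\sum_{J\subseteq\{1,\dots,k\}}(-1)^{k-|J|}F\left(\mathbf x^{\bigcup_{j\in J}I_j}\right).$$

Let $\beta_{k,s}(F)$ be the supremum of $\|DF\|$ over all pairs of samples and all blocks of size at most $s$, and let $\beta_k=\beta_{k,1}$. Splitting a block in two writes a difference as a sum of two differences of the same order. For arbitrary blocks we therefore have

$$\|DF\|\le\beta_{k,s}(F)\prod_{j=1}^k\lceil |I_j|/s\rceil. \tag{3}$$

The convexity argument of Bousquet and Elisseeff (2002) gives $\beta_1(g)\le1/(\lambda n)$. For every algorithm $E[\Delta]\le\sup_z\beta_1(f(A(\cdot),z))$, so $g$ is $(\lambda,\varepsilon)$-accurate once $n\ge1/(\lambda\varepsilon)$; see also Shalev-Shwartz et al. (2010). Maurer (2017) showed that a bound on $\beta_2$ brings the true variance $\sigma^2$ into the tail bound. Below, $C$ denotes absolute constants.

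**Theorem 1 (Maurer (2017))** *Let $0<\lambda<1$, and let $\ell\in C^3$ be a non-negative margin loss with $\ell(0)=1$ whose first three derivatives are bounded by one. Then $g$ satisfies $\beta_2(\Delta)\le C/(\lambda^4n^2)$, and for $\delta\in(0,1/e)$, with probability at least $1-\delta$,*

$$\Delta\le\sqrt{2\sigma^2(\Delta)\ln(1/\delta)}+\frac{C\ln(1/\delta)}{\lambda^4n}.$$

That paper leaves two questions open. Can second order differences be bounded without differentiability? And is the poor dependence on $\lambda$ due to the proof, or to the approach itself?

For $g$ the first question has a negative answer. Take the hinge loss, $\lambda=1/4$ and data $\pm e$ for a unit vector $e$, and let $\hat\theta$ be the frequency of $-e$. Then $g=\max\{-1,\min\{1,2-4\hat\theta\}\}\,e$, which has second order differences of order $1/n$.

The variance also loses control of the tail of $L$. Let $\mu\{-e\}=1/4-\sqrt{\ln n/n}$. By Hoeffding's inequality $g=e$ with probability at least $1-n^{-2}$, so $\sigma(L)\le2/n$. But for large $n$ the event $\hat\theta\ge1/4+\sqrt{\ln n/n}$ has probability at least $n^{-C}$, and on this event $L-E[L]\ge\sqrt{\ln n/n}$.

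We therefore pose both questions for all algorithms which share the guarantee (2). For an integer $r\ge1$, let $\mathcal L_r$ be the class of convex 1-Lipschitz functions $\ell$ whose derivative of order $r-1$ is 1-Lipschitz. The class $\mathcal L_1$ contains the hinge loss. Throughout we assume

$$0<\lambda,\varepsilon\le1,\qquad n\ge\frac{20}{\lambda\varepsilon},$$

and we define the *resolution*

$$h=\max\left\{\varepsilon^{1/q},\ \sqrt{\frac{\varepsilon}{\lambda d}}\right\},\qquad\text{where } q=\min\{r,4\}.$$

**Theorem 2** *(i) For every margin loss $\ell\in\mathcal L_r$ there is a $(\lambda,\varepsilon)$-accurate algorithm $A$ such that, for all $k\ge1$,*

$$\beta_k(A)\le h\left(\frac{Ck}{\lambda hn}\right)^k .$$

*With $r=1$ this holds for every loss $f$, whether or not it is a margin loss.*

*(ii) For every $r$ there is a margin loss $\ell\in\mathcal L_r$, the hinge loss if $r=1$, with the following property. For every $k\ge1$ there is $c=c(k,r)>0$ such that, if $\lambda\le\varepsilon\le c$, every $(\lambda,\varepsilon)$-accurate algorithm satisfies*

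$$\beta_{k,s}(A)\ge c\,h\left(\frac{s}{\lambda hn}\right)^k\qquad\text{for all integers }1\le s\le\lambda hn .$$

By (3) we have $\beta_{k,s}\le s^k\beta_k$, so the two parts match for every order and every block size in this range. The result has the following limitations.

1. The algorithms in (i) are modifications of (1). They smooth the loss, average over subsamples, or average over a Gibbs measure. The example shows that some modification is unavoidable.
2. The lower bound concerns worst-case differences. It limits any argument based on them, but it is not a lower bound on the tails of $\Delta$.
3. The dependence on $k$ is not sharp. Part (ii) requires $\lambda\le\varepsilon$, which means that (2) competes with the whole unit ball to accuracy $2\varepsilon$. For $r\ge2$ it concerns a hardest loss of the class.

The case $k=2$ answers both questions. The optimal second-order stability is

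$$\beta_2\asymp\frac1{\lambda^2n^2}\min\left\{\varepsilon^{-1/q},\ \sqrt{\lambda d/\varepsilon}\right\}.$$

With $\varepsilon=\lambda$ and $d=\infty$ this reads as follows.

| smoothness $r$ | $1$ (hinge) | $2$ | $3$ | $4,5,\dots$ |
|---|---|---|---|---|
| optimal order of $n^2\beta_2$ | $\lambda^{-3}$ | $\lambda^{-5/2}$ | $\lambda^{-7/3}$ | $\lambda^{-9/4}$ |

The optimal $\beta_1$ has order $1/(\lambda n)$, whatever the dimension and the smoothness. Both enter from the second order on. For the hinge loss in infinite dimension, with $n$ of order $1/(\lambda\varepsilon)$, every accurate algorithm has differences of size at least $c/(\lambda n)$ at each fixed order $k$.

The same constant governs the generalization error.

**Theorem 3** *(i) For the losses of Theorem 2 (i) there is a $(\lambda,\varepsilon)$-accurate, possibly randomized, algorithm with the following property. For every $\mu$ and $F\in\{L,\hat L,\Delta\}$ we have $\beta_2(F)\le C/(\lambda^2hn^2)$, and for $\delta\in(0,1/e)$, with probability at least $1-\delta$,*

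$$F-E[F]\le\sqrt{2\sigma^2(F)\ln(1/\delta)}+\frac{C\ln(1/\delta)}{\lambda^2hn}. \tag{4}$$

*Also $E[\Delta]\le C/(\lambda n)$. For the logistic loss these bounds hold for $g$ itself, with $h$ replaced by $1$.*

*(ii) Under the conditions of Theorem 2 (ii) with $k=2$, every $(\lambda,\varepsilon)$-accurate algorithm, randomized or not, has $\beta_2(\Delta)\ge c/(\lambda^2hn^2)$ for some $\mu$.*

Let $\lambda=n^{-p}$ with $0<p<1$, and fix a small $\varepsilon$. The last term in Theorem 1 tends to zero for $p<1/4$. The last term in (4) does so for $p<1/2$, with no differentiability. By (ii), when $d=\infty$ and $p\ge1/2$, no accurate algorithm makes $n\beta_2(\Delta)$ tend to zero uniformly in $\mu$. So the exponent $1/4$ can be improved, while $1/2$ is a limit of the approach.

Theorem 2 also determines when the effect of changing many data points can be assembled from the effects of a few. Fix $\mathbf x,\mathbf x'$, and let $D^TA$ be the difference whose blocks are the singletons of $T$, with $D^\emptyset A=A(\mathbf x)$. For $k=2$ the sum below is $A(\mathbf x)$ plus the sum of the individual influences.

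**Corollary 4** *(i) If $\mathbf x$ and $\mathbf x'$ differ on a set $S$ of $s$ indices, the algorithm of Theorem 2 (i) satisfies, for all $k\ge1$,*

$$\Big\|A(\mathbf x')-\sum_{T\subseteq S,\ |T|<k}D^TA\Big\|\le h\left(\frac{Cs}{\lambda hn}\right)^k .$$

*(ii) Under the conditions of Theorem 2 (ii), every $(\lambda,\varepsilon)$-accurate algorithm admits samples $\mathbf x,\mathbf x'$, differing in at most $ks$ entries, with the following property. Any approximation of $T\mapsto A(\mathbf x^T)$ by a polynomial of degree less than $k$ in the indicators $1\{i\in T\}$ has maximal error at least $c\,h\,(s/(\lambda hn))^k$.*

The critical group size is thus $\lambda hn$. For the hinge loss in infinite dimension it equals $\lambda\varepsilon n$, the factor by which the sample size exceeds $1/(\lambda\varepsilon)$.

Finally, call an algorithm *risk-based* if it depends on the sample only through the function $w\mapsto\frac1n\sum_if(w,x_i)$. This covers minimization with any fixed regularizer, any smoothing of the empirical risk, and means of Gibbs measures. Let

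$$h_0=\max\left\{\frac1{\lambda n},\ \sqrt{\frac{\varepsilon}{\lambda d}}\right\}.$$

**Theorem 5** *For every loss there is a $(\lambda,\varepsilon)$-accurate risk-based algorithm with $\beta_k(A)\le h_0(Ck/(\lambda h_0n))^k$ for all $k$. There is a loss, and for every $k$ a constant $c>0$, such that for $\varepsilon\le c$ every $(\lambda,\varepsilon)$-accurate risk-based algorithm has $\beta_k(A)\ge c\,h_0(\lambda h_0n)^{-k}$.*

For $d=\infty$ this gives $\beta_2\ge c/(\lambda n)$, however large $n$ is. For general convex losses, no processing of the empirical risk achieves the order $1/n^2$, while subsampling does.

First-order stability and the resulting tail bounds for $\Delta$ are now well understood (Feldman and Vondrák (2019), Bousquet et al. (2020), Nguyen-Cung and Nguyen (2026)). Second-order conditions give in addition variance estimates and normal approximation (Maurer and Pontil (2018)). Expansions in the influence of data points have been studied for smooth objectives by Koh et al. (2019) and Giordano et al. (2019). We know of no earlier lower bounds on higher order differences which apply to all learning algorithms.

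Our upper bounds build on known devices: subsampling (Bühlmann and Yu (2002), Elisseeff et al. (2005), Soloff et al. (2024)), the regularized Gibbs measure of Gopi et al. (2022), who also proved its first-order stability, and the self-concordance of the logistic loss (Bach (2010)). The lower bounds average over coordinates as in Assouad's method (see Tsybakov (2009)). They are related in spirit to the obstructions to smooth approximation in Hilbert space found by Nemirovskii and Semenov (1973).

Section 2 proves the results above. The differentiation and smoothing arguments are deferred to Appendix A, and Appendix B lists the notation.

## 2. Proofs

We use the inequality of Maurer (2019) in the following form, which follows from the one derived in Section 2 of Maurer (2017).

**Theorem 6** *If $F:\mathcal X^n\to\mathbb R$ is bounded and measurable and $\delta\in(0,1/e)$, then with probability at least $1-\delta$ in $\mathbf x\sim\mu^n$*

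$$F-E[F]\le\sqrt{2\sigma^2(F)\ln(1/\delta)}+2\left(\beta_1(F)/3+n\beta_2(F)\right)\ln(1/\delta).$$

We also use the inequality of Kolmogorov (1939), $\|u^{(j)}\|_\infty\le\frac\pi2\|u\|_\infty^{1-j/m}\|u^{(m)}\|_\infty^{j/m}$ for functions on $\mathbb R$ and $0<j<m$. Applied to $u=\ell'$, it shows that the derivatives of orders $1,\dots,r$ of any $\ell\in\mathcal L_r$ are bounded by $2$.

Let $K(t)=e^t/(1+e^t)^2$ be the logistic density and $K_\eta(t)=K(t/\eta)/\eta$. For a randomized algorithm $A$ and $\xi:H\to\mathbb R$, write $A\xi(\mathbf x)$ for the mean of $\xi(A(\mathbf x))$ over the internal randomness.

**Proposition 7** *Let $f$ be any loss, let $\xi:H\to\mathbb R$ be 1-Lipschitz, and let $k\ge1$.*

*(i) Let $A$ apply (1) to a uniformly chosen subsample of size $m=\lceil1/(\lambda\varepsilon)\rceil$. Then $A$ is $(\lambda,\varepsilon)$-accurate and $\beta_k(A\xi)\le\varepsilon\,(4/(\lambda\varepsilon n))^k$.*

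*(ii) Let $d<\infty$ and $\eta=\sqrt{\varepsilon/(\lambda d)}$. Let $A$ draw from the density proportional to $\exp(-2dQ(w)/\varepsilon)$, where $Q$ is the objective in (1). Then $A$ is $(\lambda,\varepsilon)$-accurate, the mean of $\|A(\mathbf x)\|$ is at most $2/\lambda$, and $\beta_k(A\xi)\le\eta\,(10k/(\lambda\eta n))^k$.*

*(iii) Let $\psi:\mathbb R\to\mathbb R$ be convex and 1-Lipschitz, and let $\eta>0$. For the margin loss $\psi*K_\eta$ we have $\beta_k(g)\le\eta\,(10k/(\lambda\eta n))^k$.*

*(iv) For $\ell\in\mathcal L_r$ and $\eta>0$ there is a convex 1-Lipschitz $\psi$ with $\|\psi*K_\eta-\ell\|_\infty\le C\eta^q$.*

Parts (ii) to (iv) are proved in Appendix A. Part (i) needs only the first-order bound. The subsample has law $\mu^m$, which gives accuracy. A subsample contributes to a difference in $k$ indices only if it contains all of them, and this has probability at most $(m/n)^k$. Its contribution is then a sum of $2^{k-1}$ first order differences, each at most $1/(\lambda m)\le\varepsilon$. Finally $m\le2/(\lambda\varepsilon)$.

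**Proof** [of Theorem 2 (i)] If $h=\sqrt{\varepsilon/(\lambda d)}$, take the mean output of the algorithm in Proposition 7 (ii). Otherwise, if $r=1$, take the mean output of the algorithm in Proposition 7 (i). Accuracy is preserved by Jensen's inequality, and linear $\xi$ give the bound in norm.

In the remaining case $h=\varepsilon^{1/q}$. Choose $\eta=h/C$ with $C\ge1$ so large that the error in Proposition 7 (iv) is at most $\varepsilon/4$, and use (1) with the loss $\psi*K_\eta$. For the original loss, (2) then holds with $\varepsilon/2+1/(\lambda n)\le\varepsilon$. Proposition 7 (iii) bounds the differences. ∎

The lower bounds for margin losses come from the next proposition. Its proof builds many one-dimensional problems whose solutions move by about $h$, in a non-polynomial way, when a mass of about $\lambda h$ is moved. An accurate algorithm has to follow most of these movements.

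**Proposition 8** *For every $r$ there is $\ell\in\mathcal L_r$, the hinge loss if $r=1$, and for every $k$ there is $c>0$, such that the following holds for $\lambda\le\varepsilon\le c$. For every $(\lambda,\varepsilon)$-accurate randomized algorithm $A$ there is $v\in\mathbb B$ such that both $\xi(w)=\langle v,w\rangle$ and $\xi(w)=\ell(-\langle v,w\rangle)$ satisfy*

$$\beta_{k,s}(A\xi)\ge c\,h\left(\frac s{\lambda hn}\right)^k\qquad\text{for }1\le s\le\lambda hn .$$

**Proof** All constants depend only on $k$ and $r$.

*Step 1: the loss.* Let $\varphi(u)=c_0(-u)_+^q$ if $r\le3$, and $\varphi(u)=c_0u^4$ if $r\ge4$. We use a function $\ell\in\mathcal L_r$ such that, for some $a\in(0,1]$,

$$\ell(1+u)=\varphi(u)\ \text{ for }|u|\le\tfrac14,\qquad \ell(t)=\ell(0)-at\ \text{ for }t\le0. \tag{5}$$

For $r=1$ take the hinge loss, with $c_0=a=1$. For $r\ge2$ let $\ell(1)=\ell'(1)=0$, and let $\ell''(1+u)$ be $\varphi''(u)$ times a smooth non-negative cut-off which equals one on $[-\frac14,\frac14]$ and vanishes outside $[-\frac12,\frac12]$. This function lies in $\mathcal L_r$ if $c_0>0$ is small.

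*Step 2: a one-dimensional problem.* Let $\Phi(u)=\varphi(u)+\varphi(u-1)$. We claim that there are $\theta_0,\vartheta>0$ such that, with $\theta_i=\theta_0+i\vartheta$ for $0\le i\le k$, each function $\Phi(u)+\theta_iu$ has a unique minimizer $u_i$, and

$$\omega:=\Big|\sum_{i=0}^k(-1)^{k-i}\binom ki u_i\Big|>0 .$$

For $r=1$ take $\theta_i=1+(2i-1)/(2k)$. Then $u_0=1$ and all other $u_i$ vanish.

For $r\ge2$ the minimizer $u(\theta)$ solves $-\Phi'(u)=\theta$, and it is unique and continuous for $\theta>0$. It is not a polynomial: for $r=2$ it has a corner, and for $r\ge3$ it is unbounded but $o(\theta)$. A continuous function on an interval whose equidistant differences of order $k$ all vanish is a polynomial. The claim follows.

Put $\alpha=2^{-k-2}a\omega$. Choose $\kappa>0$ so that each $\Phi(u)+\theta_iu$ exceeds its minimum by at least $\kappa\alpha$ at $u_i\pm\alpha$. Any convex function $\Psi$ which agrees with it on $[u_i-\alpha,u_i+\alpha]$ then satisfies

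$$\Psi(u)-\Psi(u_i)\ge\kappa\,(|u-u_i|-\alpha)_+\qquad\text{for all }u\in\mathbb R. \tag{6}$$

*Step 3: scales.* Define the constants

$$U=\max_i|u_i|,\quad b_0=\frac1{4(U+\alpha+1)},\quad C_1=5+4U^2,\quad C_2=\frac{(k+1)C_1}{\kappa\alpha},$$

and $\Lambda=\max\{1,\ C_2(17+\theta_k/a)\}$. Assume $\varepsilon\le b_0^q/\Lambda$. Let $R=\sqrt{\varepsilon/\lambda}$, so that $R\ge1$ and $R/\sqrt d\le h\le R$. Set

$$\eta=\min\{\Lambda h,\,b_0R\},\quad b=\min\{\eta,b_0\},\quad B=\eta/b,\quad N=\min\{d-1,\lfloor R^2/\eta^2\rfloor\}.$$

Then $N\ge1$ and $b=\min\{\Lambda h,b_0\}$. From these definitions,

$$b_0h\le\eta\le\Lambda h,\qquad1\le B\le R,\qquad b^q\ge\Lambda\varepsilon,\qquad b_0^2R^2/2\le N\eta^2\le R^2. \tag{7}$$

Finally let

$$p=\frac{C_2\varepsilon}{Nb^q},\qquad\rho=\frac{pb^q}{a\eta}=\frac{C_2\varepsilon}{aN\eta}.$$

By (7), $Np\le C_2/\Lambda$ and $\rho\le C_3\lambda h$ for a constant $C_3$. Since $b^q\le\eta$, also $\rho\le p/a$.

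*Step 4: the distributions.* Let $e_0,\dots,e_N$ be orthonormal and $v_j=(e_0+e_j)/2$ for $1\le j\le N$. For $\iota\in\{0,\dots,k\}^N$ the distribution $\mu_\iota$ gives, for each $j$,

$$\text{mass }p\text{ to }\frac{v_j}B,\qquad\text{mass }p(1+b)^q\text{ to }\frac{v_j}{(1+b)B},\qquad\text{mass }\rho\theta_{\iota_j}\text{ to }-v_j.$$

These masses add up to at most $Np(17+\theta_k/a)\le1$. The remaining mass is put on $0$.

Define $y_j(w)$ by $\langle v_j,w\rangle=B+\eta\,y_j(w)$. If $y_j(w)=u$, the three points belonging to $j$ have the margins

$$1+bu,\qquad1+\frac{b(u-1)}{1+b},\qquad-B-\eta u .$$

Suppose $|u|\le U+\alpha$. Then the first two margins are within $1/4$ of $1$, and the third is negative. By (5) and the homogeneity of $\varphi$, the three points contribute $pb^q(\Phi(u)+\theta_{\iota_j}u)$ to the risk, up to an additive constant. Their contribution is convex in $u$ on all of $\mathbb R$, so (6) applies to it.

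The vector $w_\iota=2Be_0+2\eta\sum_ju_{\iota_j}e_j$ has $y_j(w_\iota)=u_{\iota_j}$ for all $j$. By (7) it satisfies $\lambda\|w_\iota\|^2+\varepsilon\le C_1\varepsilon$. Comparing $A$ with $w_\iota$ in (2) and using (6) gives

$$\frac1N\sum_{j=1}^NE\left(|y_j(A(\mathbf x))-u_{\iota_j}|-\alpha\right)_+\le\frac{C_1\varepsilon}{\kappa Npb^q}=\frac\alpha{k+1},\qquad\mathbf x\sim\mu_\iota^n .$$

Now draw $\iota$ uniformly, and fix an index $j$ whose term has mean at most $\alpha/(k+1)$. Each value of $\iota_j$ has probability $1/(k+1)$, so

$$E\left[\,|y_j(A(\mathbf x))-u_i|\ \middle|\ \iota_j=i\right]\le2\alpha\qquad\text{for }i=0,\dots,k.$$

Let $v=v_j$ and $F=A\xi$. Both choices of $\xi$ are 1-Lipschitz functions of $\langle v,w\rangle$, and they are affine with slope at least $a$ where $\langle v,w\rangle\ge0$. Hence

$$\Big|\sum_{i=0}^k(-1)^{k-i}\binom kiE[F\mid\iota_j=i]\Big|\ge a\eta\omega-2^{k+1}\alpha\eta=\frac{a\omega\eta}2. \tag{8}$$

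*Step 5: coupling.* Draw $\iota$ conditionally on $\iota_j=0$, and then $\mathbf x\sim\mu_\iota^n$. The point $0$ has mass at least $k\rho\vartheta$. We can therefore assign indices $t$ with $x_t=0$ at random to disjoint blocks $I_1,\dots,I_k$, independently for different $t$, so that each index falls into each block with overall probability $\rho\vartheta$.

Let all entries of $\mathbf x'$ equal $-v$. Replacing any $i$ of the blocks produces a sample with the law corresponding to $\iota_j=i$. So the sum in (8) equals $E[DF]$.

The block sizes are multinomial, and the product of any $m$ distinct ones has mean at most $(n\rho\vartheta)^m$. By (3) and (8),

$$\frac{a\omega\eta}2\le\beta_{k,s}(F)\,E\prod_{l=1}^k\left(1+\frac{|I_l|}s\right)\le\beta_{k,s}(F)\left(1+\frac{n\rho\vartheta}s\right)^k .$$

The conclusion follows from $\eta\ge b_0h$, $\rho\le C_3\lambda h$ and $s\le\lambda hn$. ∎

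With linear $\xi$ this proves Theorem 2 (ii).

**Proof** [of Theorem 3] (i) Use the algorithms from the proof of Theorem 2 (i), but in the first two cases keep the random output instead of its mean. Let $M(\mathbf x,z)$ be the mean of $f(A(\mathbf x),z)$. We claim that

$$\gamma_1:=\sup_z\beta_1(M(\cdot,z))\le\frac C{\lambda n},\qquad\gamma_2:=\sup_z\beta_2(M(\cdot,z))\le\frac C{\lambda^2hn^2}.$$

In the randomized cases this is Proposition 7 with $\xi=f(\cdot,z)$. In the third case $r\ge2$ and $h\le1$, and $\ell'$ is 2-Lipschitz. Therefore

$$|\ell(t+t_1+t_2+t_3)-\ell(t+t_1)-\ell(t+t_2)+\ell(t)|\le|t_3|+2|t_1t_2|.$$

This gives $\gamma_2\le\beta_2(A)+2\beta_1(A)^2$, and clearly $\gamma_1\le\beta_1(A)$. The logistic loss $\ln(1+e^{-t})$ equals $\psi*K_1$ with $\psi(t)=(-t)_+$. By Proposition 7 (iii), the same argument then applies to $g$ with $1$ in place of $h$.

Every minimizer of the form (1) has norm at most $1/(2\lambda)$. So in all cases $|M(\mathbf x,z)-f(0,z)|\le2/\lambda$. For $L$ we have $\beta_j(L)\le\gamma_j$. For $\hat L$ we treat separately the summands whose own data point is replaced, and obtain

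$$\beta_1(\hat L)\le\gamma_1+\frac4{\lambda n},\qquad\beta_2(\hat L)\le\gamma_2+\frac{4\gamma_1}n .$$

Since $\lambda h\le1$, the bounds on $\beta_2(F)$ follow, and Theorem 6 gives (4). Also $E[\Delta]\le\gamma_1$.

(ii) Let $\xi(w)=\ell(-\langle v,w\rangle)$ as in Proposition 8. The function $A\xi-\ell(0)$ is the difference of the generalization errors for $\mu=\delta_{-v}$ and $\mu=\delta_0$. One of them therefore has $\beta_2(\Delta)\ge\beta_2(A\xi)/2$. ∎

**Proof** [of Corollary 4] (i) Möbius inversion gives $A(\mathbf x')=\sum_{T\subseteq S}D^TA$. Group the sets with $|T|\ge k$ according to the set $T_0$ of their $k$ smallest elements. Each group sums to a single difference in the indices $T_0$, taken after all entries with index above $\max T_0$ have been replaced. The error is thus at most $\binom sk\beta_k(A)\le(es/k)^k\beta_k(A)$.

(ii) A difference of order $k$ annihilates polynomials of degree less than $k$, and it has $2^k$ terms. Apply this to a difference of the size guaranteed by Theorem 2 (ii), with $\mathbf x'=\mathbf x$ outside its blocks. ∎

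**Proof** [of Theorem 5] If $h_0=1/(\lambda n)$, the upper bound holds for $g$, because $\beta_k\le2^{k-1}\beta_1$. Otherwise it holds for the mean of the Gibbs measure in Proposition 7 (ii).

For the lower bound fix an orthonormal basis $(e_j)$. A data point is a pair $(v,W)$, where $v\in\mathbb B$ and $W$ is a cube $[0,t]^N$ in the span of $e_1,\dots,e_N$, for some $t$ and $N$. The loss is

$$f(w,(v,W))=\tfrac12\left(\operatorname{dist}(w,W)+\langle v,w\rangle\right).$$

Let $R=\sqrt{\varepsilon/\lambda}\ge h_0$ and $N=\lfloor R^2/h_0^2\rfloor$. Then $1\le N\le d$ and $R^2/2\le Nh_0^2\le R^2$. We use only the cube $W=[0,h_0]^N$. On such samples a risk-based algorithm is a function $A(\bar v)$ of the mean $\bar v$ of the vectors.

Let $C_4=2^{k+3}(k+1)$ and $\rho=C_4\varepsilon/(Nh_0)$. Then $\rho\le2C_4\lambda h_0$ and $\rho\sqrt N\le C_4\sqrt{2\lambda\varepsilon}$. If $c$ is small, we have $\rho\sqrt N\le1/(8k)$ and $n\ge4k$. For $\iota\in\{0,\dots,k\}^N$ put

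$$v_\iota=\rho\sum_j(2\iota_j-1)e_j,\qquad w_\iota=h_0\sum_j1\{\iota_j=0\}\,e_j .$$

Then $\|v_\iota\|\le1/4$ and $\lambda\|w_\iota\|^2\le\varepsilon$.

By the Cauchy–Schwarz inequality, $\operatorname{dist}(w,W)\ge2k\rho\sum_{j\le N}\operatorname{dist}(w_j,[0,h_0])$. The function $2k\rho\operatorname{dist}(t,[0,h_0])+\rho(2\iota_j-1)t$ grows at rate at least $\rho$ on both sides of $w_{\iota,j}$. Applying (2) to the point mass at $(v_\iota,W)$ therefore gives

$$\sum_{j\le N}|A(v_\iota)_j-w_{\iota,j}|\le\frac{4\varepsilon}\rho=\frac{4Nh_0}{C_4}.$$

Average over $\iota$. There is then an index $j$, and a choice of the other coordinates of $\iota$, for which the errors in coordinate $j$ at $\iota_j=0,\dots,k$ add up to at most $2^{-k-1}h_0$. So the $k$-th difference of $A(v_\iota)_j$ in the variable $\iota_j$ has absolute value at least $h_0/2$.

To realize this difference by samples, take $k$ blocks of size $m=\lceil2\rho n\rceil$, and note that $km\le n/2$. In the blocks the vectors are $0$ in $\mathbf x$ and $(2\rho n/m)e_j$ in $\mathbf x'$. The remaining vectors equal $nv_\iota/(n-km)$, with $\iota_j=0$. All these vectors lie in $\mathbb B$, and replacing a block changes the mean by $2\rho e_j$. By (3), $m^k\beta_k(A)\ge h_0/2$. Since $m\le(1+4C_4)\lambda h_0n$, the theorem follows. ∎

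## References

F. Bach. Self-concordant analysis for logistic regression. *Electronic Journal of Statistics*, 4:384–414, 2010.

O. Bousquet and A. Elisseeff. Stability and generalization. *Journal of Machine Learning Research*, 2:499–526, 2002.

O. Bousquet, Y. Klochkov, and N. Zhivotovskiy. Sharper bounds for uniformly stable algorithms. In *Conference on Learning Theory*, 2020.

P. Bühlmann and B. Yu. Analyzing bagging. *The Annals of Statistics*, 30(4):927–961, 2002.

A. Elisseeff, T. Evgeniou, and M. Pontil. Stability of randomized learning algorithms. *Journal of Machine Learning Research*, 6:55–79, 2005.

V. Feldman and J. Vondrák. High probability generalization bounds for uniformly stable algorithms with nearly optimal rate. In *Conference on Learning Theory*, 2019.

R. Giordano, M. I. Jordan, and T. Broderick. A higher-order Swiss army infinitesimal jackknife. *arXiv:1907.12116*, 2019.

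S. Gopi, Y. T. Lee, and D. Liu. Private convex optimization via exponential mechanism. In *Conference on Learning Theory*, 2022.

A. T. Kalai and S. Vempala. Simulated annealing for convex optimization. *Mathematics of Operations Research*, 31(2):253–266, 2006.

P. W. Koh, K.-S. Ang, H. Teo, and P. Liang. On the accuracy of influence functions for measuring group effects. In *Advances in Neural Information Processing Systems*, 2019.

A. N. Kolmogorov. On inequalities between the upper bounds of the successive derivatives of an arbitrary function on an infinite interval. *Uchenye Zapiski MGU, Matematika*, 30, 1939.

M. Ledoux. *The Concentration of Measure Phenomenon*. American Mathematical Society, 2001.

A. Maurer. A second-order look at stability and generalization. In *Conference on Learning Theory*, PMLR 65, 2017.

A. Maurer. A Bernstein-type inequality for functions of bounded interaction. *Bernoulli*, 25(2):1451–1471, 2019.

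A. Maurer and M. Pontil. Empirical bounds for functions with weak interactions. In *Conference on Learning Theory*, 2018.

A. S. Nemirovskii and S. M. Semenov. On polynomial approximation of functions on Hilbert space. *Mathematics of the USSR-Sbornik*, 21(2):255–277, 1973.

T. Nguyen-Cung and B. T. Nguyen. Logarithmic-free moment and generalization bounds for uniformly stable algorithms. *arXiv:2608.09870*, 2026.

S. Shalev-Shwartz, O. Shamir, N. Srebro, and K. Sridharan. Learnability, stability and uniform convergence. *Journal of Machine Learning Research*, 11:2635–2670, 2010.

J. A. Soloff, R. F. Barber, and R. Willett. Bagging provides assumption-free stability. *Journal of Machine Learning Research*, 25, 2024.

A. B. Tsybakov. *Introduction to Nonparametric Estimation*. Springer, 2009.

## Appendix A. Differentiation and Smoothing

We differentiate with respect to the weights of the data points, and not their positions. Allowing complex weights treats all orders at once.

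**Lemma 9** *Let $F$ be a real or $H$-valued function of finitely supported probability measures on $\mathcal X$, and let $\varrho,b>0$. Suppose that for every such measure $\nu$ and all points $z_1,\dots,z_m$ there is a holomorphic map $V$ on $\{\tau\in\mathbb C^m:\|\tau\|_1<\varrho\}$, with values in the complexified range space and $\|V\|\le b$, such that*

$$F\Big(\nu+\sum_i\tau_i\delta_{z_i}\Big)-F(\nu)=V(\tau)$$

*whenever $\tau$ is a real point of this domain and the argument is a probability measure. Then $F$, evaluated at the empirical measure, satisfies $\beta_k\le b\,(2k/(\varrho n))^k$.*

**Proof** Let the difference be taken in the indices $1,\dots,k$. For $t\in[0,1]^k$ define the probability measure

$$\nu_t=\frac1n\sum_{i=1}^n\delta_{x_i}+\frac1n\sum_{i=1}^kt_i(\delta_{x_i'}-\delta_{x_i}).$$

Near any point $t^0$ of the cube, $F(\nu_t)-F(\nu_{t^0})$ is the restriction of a map which is holomorphic and bounded by $b$ on the polydisc of radius $\varrho n/(2k)$ around $t^0$. Cauchy's estimate gives $\|\partial_1\cdots\partial_kF(\nu_t)\|\le b(2k/(\varrho n))^k$ on the cube. The difference is the integral of this derivative over the cube. ∎

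**Proof** [of Proposition 7 (ii)] Let $Q_\nu(w)=\int f(w,x)\,d\nu(x)+\lambda\|w\|^2$ and $\gamma=2d/\varepsilon=2/(\lambda\eta^2)$. Write $E_\nu$ for expectation under the density proportional to $e^{-\gamma Q_\nu}$.

We use the concentration of strongly log-concave measures (see Ledoux (2001)). If a density is $e^{-P}$ with $P(w)-\|w\|^2/(2s^2)$ convex, then every centered 1-Lipschitz function $X$ satisfies $Ee^{tX}\le e^{s^2t^2/2}$ for real $t$, and $EX^2\le s^2$. Here $s=\eta/2$.

For complex $\tau$ with $\|\tau\|_1<\lambda\eta/5$ let

$$Y=-\gamma\sum_i\tau_i\left(f(\cdot,z_i)-E_\nu f(\cdot,z_i)\right).$$

Its real and imaginary parts $Y_1,Y_2$ are centered, with Lipschitz constants at most $1/(5s)$. We have $|e^Y-1|\le|e^{Y_1}-1|+|Y_2|$ and $E_\nu e^{Y_1}\ge1$. Therefore

$$E_\nu|e^Y-1|^2\le2(e^{2/25}-1)+\tfrac2{25}<\tfrac14 .$$

It follows that $|E_\nu e^Y|\ge1/2$. The function

$$V(\tau)=\frac{E_\nu\left[(\xi-E_\nu\xi)(e^Y-1)\right]}{E_\nu e^Y}$$

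is then holomorphic, and $|V|\le s$ by the Cauchy–Schwarz inequality. For real $\tau$ it is the change in the mean of $\xi$ when $\nu$ is replaced by $\nu+\sum_i\tau_i\delta_{z_i}$. Lemma 9 gives the bound on $\beta_k$.

For accuracy we use a standard estimate (compare Kalai and Vempala (2006)). Let $\nu$ be the empirical measure. Convexity and integration by parts give

$$E_\nu Q_\nu-Q_\nu(g)\le E_\nu\langle\nabla Q_\nu(w),w-g\rangle=d/\gamma=\varepsilon/2 .$$

So $\hat L\le\min Q_\nu+\varepsilon/2$, and the expectation of $\min Q_\nu$ is at most the minimum in (2). The case $k=1$ gives $E[\Delta]\le10/(\lambda n)\le\varepsilon/2$, and (2) follows. Strong convexity gives $\lambda E_\nu\|w-g\|^2\le\varepsilon/2$. Together with $\|g\|\le1/(2\lambda)$ this yields $E_\nu\|w\|\le2/\lambda$. ∎

**Proof** [of Proposition 7 (iii)] On the strip $|\operatorname{Im}z|\le\pi/2$ we have $|(\ln K)'(z)|=|\tanh(z/2)|\le1$. Hence $|K(t+z)-K(t)|\le K(t)/2$ for real $t$ and $|z|\le1/3$.

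Let $\tilde\ell=\psi*K_\eta$, which extends holomorphically to $|\operatorname{Im}z|<\pi\eta/2$. We have $|\psi'|\le1$, and $\psi''$ is a non-negative measure of mass at most $2$. Also $K\le1/4$ on $\mathbb R$. So for real $t$ and $|z|\le\eta/3$,

$$|\tilde\ell'(t+z)|\le\tfrac32,\qquad|\tilde\ell''(t+z)-\tilde\ell''(t)|\le\tfrac12\tilde\ell''(t),\qquad|\tilde\ell''(t+z)|\le\tfrac1\eta. \tag{9}$$

Let $w$ minimize $Q_\nu$ for this loss, and put $t_x=\langle x,w\rangle$. We work in the complexification of $H$, with $\langle x,v\rangle$ complex linear in $v$. Define

$$Tv=\int\tilde\ell''(t_x)\langle x,v\rangle x\,d\nu(x)+2\lambda v,\qquad\|v\|_T=\|T^{1/2}v\|\ge\sqrt{2\lambda}\,\|v\|.$$

Subtract the stationarity condition for $\nu$ at $w$ from the one for $\nu+\sum_i\tau_i\delta_{z_i}$ at $w+v$. The result is the equation $v=\Gamma_\tau(v):=-T^{-1}(P(v)+S_\tau(v))$, where

$$P(v)=\int\left[\tilde\ell'(t_x+\langle x,v\rangle)-\tilde\ell'(t_x)-\tilde\ell''(t_x)\langle x,v\rangle\right]x\,d\nu(x),$$

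$$S_\tau(v)=\sum_i\tau_i\,\tilde\ell'(\langle z_i,w+v\rangle)\,z_i .$$

Consider the ball $\|v\|_T\le\sqrt{2\lambda}\,\eta/3$, on which $\|v\|\le\eta/3$. For $v,v'$ in this ball, (9) gives

$$P(v)-P(v')=\int m_x\langle x,v-v'\rangle x\,d\nu(x)\qquad\text{with }|m_x|\le\tfrac12\tilde\ell''(t_x).$$

The Cauchy–Schwarz inequality for the measure $\tilde\ell''(t_x)\,d\nu(x)$ then yields

$$\|T^{-1}(P(v)-P(v'))\|_T\le\tfrac12\|v-v'\|_T .$$

The other two bounds in (9) give

$$\|T^{-1}S_\tau(v)\|_T\le\frac{3\|\tau\|_1}{2\sqrt{2\lambda}},\qquad\|T^{-1}(S_\tau(v)-S_\tau(v'))\|_T\le\frac{\|\tau\|_1}{2\lambda\eta}\|v-v'\|_T .$$

Let $\|\tau\|_1<\lambda\eta/5$. Since $P(0)=0$, the map $\Gamma_\tau$ sends the ball into $19/20$ times itself, and it is a contraction with constant $3/5$. Its iterates starting from $0$ are holomorphic in $\tau$ and converge uniformly. The limit $V(\tau)$ is therefore holomorphic, with norm at most $\eta/3$.

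For real $\tau$ the limit is real. If the perturbed measure is a probability measure, its objective is strongly convex, so $w+V(\tau)$ is its minimizer. Lemma 9 applies with $\varrho=\lambda\eta/5$ and $b=\eta/3$. ∎

Convolution with a positive kernel has an error of order $\eta^2$ at best. To do better for $q=3,4$ we subtract the leading error term, cut off in such a way that convexity is preserved.

**Proof** [of Proposition 7 (iv)] Let $m_2=\pi^2/3$ be the variance of $K$, and let $u=(\ell*K_\eta)''\ge0$. Then

$$|u''|=\big|\ell^{(q)}*K_\eta^{(4-q)}\big|\le a:=C\eta^{q-4}.$$

Since $0\le u(t+y)\le u(t)+u'(t)y+ay^2/2$ for all $y$, we have $(u')^2\le2au$. Define

$$\kappa=3m_2\eta^2a,\qquad\chi=\sqrt{u^2+\kappa^2}-\kappa,\qquad\psi=\ell*K_\eta-m_2\eta^2\chi .$$

Then

$$\chi''=\frac{uu''}{\sqrt{u^2+\kappa^2}}+\frac{\kappa^2(u')^2}{(u^2+\kappa^2)^{3/2}}\le\frac{3au}\kappa=\frac u{m_2\eta^2},$$

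so $\psi$ is convex. The function $u=\ell'*K_\eta'$ is bounded and $0\le\chi\le u$, so $\psi-\ell$ is bounded. A convex function at bounded distance from a 1-Lipschitz function is itself 1-Lipschitz.

Let $W=K*K-m_2(K*K)''$ and $W_\eta(t)=W(t/\eta)/\eta$. Since $|\chi-u|\le\kappa$,

$$\|\psi*K_\eta-\ell*W_\eta\|_\infty\le m_2\eta^2\kappa\le C\eta^q .$$

The kernel $W$ is even, decays exponentially, and has integral $1$ and second moment $2m_2-2m_2=0$. It therefore reproduces polynomials of degree at most three. Taylor expansion of $\ell$ to degree $q-1$ gives $\|\ell*W_\eta-\ell\|_\infty\le C\eta^q$, which completes the proof. ∎

## Appendix B. Table of notation

| Symbol | Description | Section |
|---|---|---|
| $H,\ d,\ \mathbb B$ | Hilbert space, its dimension and unit ball | 1 |
| $f,\ \ell$ | loss, margin loss | 1 |
| $g,\ A$ | regularized minimizer, general algorithm | 1 |
| $L,\ \hat L,\ \Delta$ | risk, empirical risk, generalization error | 1 |
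| $\lambda,\ \varepsilon$ | regularization and accuracy in (2) | 1 |
| $\mathbf x^T$ | sample with the entries in $T$ replaced | 1 |
| $\beta_{k,s},\ \beta_k$ | largest difference of order $k$ for blocks of size at most $s$, and for single points | 1 |
| $\mathcal L_r,\ q$ | smoothness class, $q=\min\{r,4\}$ | 1 |
| $h,\ h_0$ | resolution for all algorithms and for risk-based algorithms | 1 |
| $K,\ K_\eta$ | logistic density and its rescaling | 2 |
| $A\xi$ | mean of $\xi$ at the output of a randomized algorithm | 2 |
| $Q_\nu$ | regularized objective for the measure $\nu$ | A |
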